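# Heavier Tails Bridge Better: Ranking Noise–Denoise Samplers on Every Discrete Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise–denoise Gibbs samplers move between isolated modes by perturbing the current state and resampling it given the perturbation. Mohanty and Zhang (2026) proposed logistic noise for this purpose and argued that its heavier tails make it better than Gaussian noise. We determine when this is true. On the hypercube, if the exact logistic sampler is at least as fast as the Gaussian one on a single fair bit, then it is at least as fast on every target in every dimension. The same holds for any two positive, even, log-concave kernels ordered by tail weight, and it persists for a class of inexact denoisers. For general kernels we prove a dichotomy: one is either never slower than the other, or exponentially slow on targets where the other has a constant spectral gap. For randomly placed isolated modes we find the sharp threshold between these two speeds. On integer lattices, logistic noise of scale $\eta$ dominates Gaussian noise of variance $\sigma^2$ if and only if $\eta$ is at least of order $\sigma^2$.

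## 1 Introduction

Local samplers fail when the modes of a discrete distribution are separated by regions of negligible probability. One remedy is to add noise to the state and then resample the state given its noisy copy. The noisy copy can lie between modes, so the chain can cross gaps in the support. Diffusive Gibbs Sampling (Chen et al., 2024) does this with Gaussian noise, and HiSS (Mohanty and Zhang, 2026) does it with logistic noise.

The central design claim behind HiSS is that heavier tails bridge better. Its authors support the claim with a calculation for two distant point masses on the line and an experiment on four bits. These leave the high-dimensional question open. On the hypercube no coordinate ever travels far, so it is unclear why tails should matter. One might also expect the best kernel to depend on the target.

In this paper we compare kernels on all targets at once, without assuming smoothness, concavity or connected support. Our contributions are the following.

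- **A dichotomy.** Either one kernel is never slower than another, or it is exponentially slower on some targets. A one-dimensional test decides which (Theorem 5.2).
- **The tail principle.** On the hypercube, a heavier-tailed log-concave kernel wins on every target as soon as it wins on one fair bit (Theorem 5.3). This gives the complete comparison of logistic and Gaussian noise in closed form. It also shows that Laplace noise, which HiSS sets aside, is better than both.
- **A threshold for isolated modes.** On $e^{Rd}$ random modes, the spectral gap jumps from exponentially small to its value for the uniform target as $R$ crosses the capacity of the kernel (Theorem 5.6). So the logistic advantage can be exponential.
- **The limit of the principle.** On $\mathbb Z^d$, logistic noise dominates Gaussian noise precisely when $\eta\gtrsim\sigma^2$ (Theorem 5.7). Below this scale, Gaussian noise can be exponentially faster than much wider logistic noise.

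## 2 Related Works

**Noise–Denoise Samplers.** The chains we study are data augmentation chains (Liu et al., 1994). They include the proximal sampler (Lee et al., 2021) and arise from localization schemes (Chen and Eldan, 2022). Bach and Saremi (2025) use bit-flip noise for binary data. Bhatt et al. (2026) and Chen and Wang (2026) compare noising processes for diffusion samplers, through algorithmic thresholds and parallel step counts respectively. We compare stationary chains at a fixed noise level, target by target, in the operator order of Tierney (1998).

**Comparison of Channels.** Our one-dimensional test is the less noisy order of Körner and Marton (1977), in the $\chi^2$ form of Makur and Polyanskiy (2018). This order is known to tensorize (see Polyanskiy and Wu, 2017). The positive half of Theorem 5.2 for exact denoising is therefore a known fact in different language. Our extension to inexact denoising borrows the diagonalization used for parallel sums and two-phase conductors (Anderson and Duffin, 1969; Bergman, 1978).

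Roozbehani and Polyanskiy (2019) showed that bit flips and erasures are the two extreme symmetric channels at fixed $\chi^2$-capacity. Theorem 5.3 orders the convolution kernels between these extremes. It uses the tail order of van Zwet (1964) and a sign-change argument in the style of Karlin and Novikoff (1963). Lehmann (1988) compares location families whose error curves do not cross. At matched noise levels our curves do cross.

**Random Codes.** Our slow targets follow the wiretap construction (Wyner, 1975; Csiszár and Körner, 1978), and the slow half of Theorem 5.6 is Shannon's coding argument. The fast half is a spectral form of soft covering (Ahlswede and Winter, 2002; Cuff, 2016), related to maximal correlation secrecy (Li and El Gamal, 2018).

## 3 Preliminaries

**Target Distribution.** The alphabet $\Theta\subset\mathbb R$ is finite or equal to $\mathbb Z$. A target is any distribution $\pi$ on $\Theta^d$ whose support is finite and has at least two points. Categorical variables and permutations become targets on $\{\pm1\}^d$ through one-hot encodings.

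**Kernels.** A kernel is a family of probability densities $K(y\mid x)$, $x\in\Theta$, with respect to a measure $dy$. It acts independently on the coordinates, and we use the same letter for the product. A convolution kernel has the form $K(y\mid x)=k(y-x)$. The logistic kernel $\mathsf{Log}_\eta$ has
$$k_\eta(t)=\frac1{4\eta}\operatorname{sech}^2\frac t{2\eta}.$$
The Gaussian kernel $\mathsf{Gau}_\sigma$ adds $\sigma Z$, where $Z$ is standard normal with distribution function $\Phi$.

**Speed of a Chain.** A $\pi$-reversible chain $P$ has Dirichlet form $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ and spectral gap $\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. If one chain has a larger Dirichlet form than another for every $f$, then it has a larger gap, and every ergodic average has a smaller asymptotic variance (Tierney, 1998).

**Tail Weight.** Let $A$ and $B$ be convolution kernels with positive even densities and distribution functions $F_A$ and $F_B$. Following van Zwet (1964), $A$ has *heavier tails* than $B$ if $F_A^{-1}\circ F_B$ is convex on $[0,\infty)$. This does not depend on the scale of either kernel.

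## 4 Noise–Denoise Gibbs Sampling

### 4.1 Exact Denoising

From the state $x$, draw $y\sim K(\cdot\mid x)$. Then draw the next state with probability proportional to $\mu_y(x')=\pi(x')K(y\mid x')$. For $K=\mathsf{Log}_\eta$ this is the Gibbs sampler that HiSS approximates. The chain is reversible, and
$$\mathcal E_K(f)=\mathbb E\operatorname{Var}(f(x)\mid y),\qquad
\operatorname{gap}_K(\pi)=\inf_g\frac{\mathbb E\operatorname{Var}(g(y)\mid x)}{\operatorname{Var}g(y)}. \tag{1}$$
Both sides of the second identity equal one minus the squared maximal correlation of $x$ and $y$ (Liu et al., 1994).

We say that $A$ **dominates** $B$, written $A\succeq B$, if $\mathcal E_A(f)\ge\mathcal E_B(f)$ for every dimension, every target and every $f$.

### 4.2 Inexact Denoising

Fix any Markov kernel $q$ on $\Theta^d$, such as one step of a gradient-based sampler for $\pi$. Given $y$, an inner step proposes $x'\sim q(x,\cdot)$ and accepts it with Barker's probability
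$$\frac{\mu_y(x')q(x',x)}{\mu_y(x)q(x,x')+\mu_y(x')q(x',x)}.$$
The inexact sampler draws $y$ and then takes an independent geometric number of inner steps, supported on $\{0,1,\dots\}$ with mean $L$. It is reversible for $\pi$. We write $\mathcal E_K^{q,L}$ for its Dirichlet form.

### 4.3 Kernels on Two Letters

For $\Theta=\{\pm1\}$, write
$$K(y\mid x)=Q(y)\,(1+x\,m(y)).$$
Here $Q$ is the output law for a fair bit and $m$ is the posterior mean, so $\mathbb E_Qm=0$. The kernel is *symmetric* if $m$ and $-m$ have the same law under $Q$. This holds for even convolution kernels. Define the *fidelity*, the *divergence* and the *capacity* by
$$\rho_K=\mathbb E_Qm^2,\qquad \chi_K=\int\frac{K(y\mid1)^2}{K(y\mid-1)}\,dy-1,\qquad C_K=\mathbb E_Q\,\iota(m),$$
where $\iota(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$.

**Lemma 4.1.** *Let $\Theta=\{\pm1\}$.*

*(a) On one bit with mean $r\in(-1,1)$, the gap is $1-(1-r^2)S_K(r)$, where $S_K(r)=\mathbb E_Q\frac{m^2}{1+rm}$. On a fair bit it is $1-\rho_K$.*

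*(b) With any kernel, the noising, denoising and acceptance steps of HiSS amount to flipping each bit independently with probability $(1-\rho_K)/2$ and accepting with probability $\min(1,\pi(x')/\pi(x))$.*

*(c) The logistic and Gaussian kernels have the following parameters.*

| Kernel | $1-\rho_K$ | $\chi_K$ |
|---|---|---|
| $\mathsf{Log}_\eta$ | $\arctan(\sinh\frac1\eta)\,/\sinh\frac1\eta$ | $\frac43\sinh^2\frac1\eta$ |
| $\mathsf{Gau}_\sigma$ | $\mathbb E\operatorname{sech}^2(\sigma^{-2}+\sigma^{-1}Z)$ | $e^{4/\sigma^2}-1$ |

Equal fidelity is thus the natural way to match two kernels. It gives them the same gap on a fair bit, and the same discrete proposal and acceptance rule in HiSS.

## 5 Theoretical Analysis

All proofs are in Appendix A. We use one mild assumption, which holds for every convolution kernel with a positive density.

**Assumption 5.1.** For any two letters $x,x'$, the laws $K(\cdot\mid x)$ and $K(\cdot\mid x')$ are not mutually singular.

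### 5.1 A Dichotomy

**Theorem 5.2.** *Let $A$ and $B$ satisfy Assumption 5.1. Exactly one of the following holds.*

1. *$A\succeq B$.*
2. *There are $c>0$ and targets $\pi_d$ on $\Theta^d$ such that $\operatorname{gap}_B(\pi_d)\ge c$ and $\operatorname{gap}_A(\pi_d)\le e^{-cd}$ for all large $d$.*

*The first case occurs if and only if $\mathcal E_A\ge\mathcal E_B$ for all one-dimensional targets. For $\Theta=\{\pm1\}$, this means $S_A\le S_B$ on $(-1,1)$, and it also implies $\mathcal E_A^{q,L}\ge\mathcal E_B^{q,L}$ for every target, every $q$ and every $L$.*

In particular, if the gap of $A$ is always at least that of $B$ up to a factor $e^{o(d)}$, then it is always at least that of $B$ with no loss.

### 5.2 Heavier Tails on the Hypercube

**Theorem 5.3.** *Let $\Theta=\{\pm1\}$. Let $A$ and $B$ be convolution kernels with positive, even, log-concave densities, and suppose that $A$ has heavier tails than $B$.*

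*(a) $A\succeq B$ if and only if $\rho_A\le\rho_B$.*

*(b) If $\chi_A<\infty$, then $B\succeq A$ if and only if $\chi_B\le\chi_A$.*

*(c) If $\rho_A=\rho_B$, then $C_A<C_B$ unless $|m|$ has the same law for both kernels.*

**Corollary 5.4 (Logistic versus Gaussian).** *On the hypercube,*
$$\mathsf{Log}_\eta\succeq\mathsf{Gau}_\sigma\iff\frac{\arctan\sinh(1/\eta)}{\sinh(1/\eta)}\ge\mathbb E\operatorname{sech}^2(\sigma^{-2}+\sigma^{-1}Z),$$
$$\mathsf{Gau}_\sigma\succeq\mathsf{Log}_\eta\iff e^{4/\sigma^2}\le1+\tfrac43\sinh^2(1/\eta).$$
*If neither condition holds, each kernel has a constant gap on some sequence of targets where the other has an exponentially small gap.*

Two further kernels complete the ranking. The *bit-flip* kernel of fidelity $\rho$ flips its input with probability $(1-\sqrt\rho)/2$. The *masking* kernel reveals its input with probability $\rho$ and hides it otherwise. Its sampler is block Gibbs sampling on a random set of coordinates of density $1-\rho$.

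**Corollary 5.5.** *At every common fidelity $\rho\in(0,1)$,*
$$\text{bit flip}\succeq\text{Laplace}\succeq\text{logistic}\succeq\text{Gaussian}\succeq\text{masking},$$
*and the capacities increase strictly from left to right. The Laplace kernel dominates every positive, even, log-concave convolution kernel of the same fidelity.*

Mohanty and Zhang also suggest skewed noise. If $\mathbb E_Qm^3\ne0$, then $S_K'(0)\neq0$, whereas $S$ is even for symmetric kernels. By Theorem 5.2, such a kernel is exponentially better on some targets, and exponentially worse on others, than any symmetric kernel of equal fidelity.

### 5.3 A Sharp Threshold for Isolated Modes

Let $\pi_{d,R}$ be the empirical distribution of $\lceil e^{Rd}\rceil$ independent uniform points of $\{\pm1\}^d$, where $0<R<\log2$. These modes are isolated. By a union bound, for some $\delta>0$ only an exponentially small expected fraction of them have another mode within Hamming distance $\delta d$.

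**Theorem 5.6.** *Let $K$ be a symmetric kernel on $\{\pm1\}$.*

*(a) If $R>C_K$, then $\operatorname{gap}_K(\pi_{d,R})\to1-\rho_K$ in probability.*

*(b) If $R<C_K$, then for some $c>0$, $\operatorname{gap}_K(\pi_{d,R})\le e^{-cd}$ with probability tending to one.*

The limit in (a) is the gap for the uniform target, so above the threshold the holes in the support do not slow the chain. Now take logistic and Gaussian kernels of equal fidelity, and choose $R$ between their capacities. The logistic sampler then has bounded relaxation time, while that of the Gaussian sampler is exponential.

### 5.4 Integer Lattices

**Theorem 5.7.** *Let $\Theta=\mathbb Z$. There are absolute constants $0<c_0<c_1$ such that the following hold for all $\eta,\sigma>0$.*

*(a) If $\eta\ge c_1\sigma^2$, then $\mathsf{Log}_\eta\succeq\mathsf{Gau}_\sigma$.*

*(b) If $\eta<c_0\sigma^2$, then $\mathsf{Log}_\eta\not\succeq\mathsf{Gau}_\sigma$.*

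*(c) $\mathsf{Gau}_\sigma\not\succeq\mathsf{Log}_\eta$.*

Part (c) is the two-mode effect observed by Mohanty and Zhang. For large $\sigma$, part (b) has a different cause: logistic noise preserves information about parity, which Gaussian noise destroys much faster. By Theorem 5.2, a logistic kernel can therefore lose exponentially to a Gaussian kernel that is narrower by an arbitrarily large factor. On a grid of spacing $\Delta$ the threshold becomes $\eta\asymp\sigma^2/\Delta$, so domination disappears in the continuum limit.

## 6 Conclusion

**Limitations.** Our results count sweeps and do not bound the cost of exact denoising, which may be exponential. The inexact samplers we cover have proposals that do not depend on $y$. This excludes the gradient refinement in HiSS, and we make no claim about that step. Within our inexact class, Theorem 5.2 also shows that an uninformative kernel is best, so a gain from the auxiliary variable requires a denoiser outside this class. The constants in Theorem 5.7 are not sharp.

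**Discussion.** The claim that heavier tails bridge better holds in a strong form for binary variables: at equal fidelity, it holds for log-concave kernels on every target and for every observable. The advantage can decide whether a chain on isolated modes relaxes in bounded or exponential time. For ordinal variables, a kernel must also suppress high frequencies, and logistic noise needs a scale of order $\sigma^2$ to do so as well as Gaussian noise.

## References

- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48.
- Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26.
- Bach, F. and Saremi, S. (2025). Sampling binary data by denoising through score functions. arXiv:2502.00557.
- Bergman, D. J. (1978). The dielectric constant of a composite material. *Phys. Rep.* 43.
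- Bhatt, A., Gupta, M., Kolossov, G. and Montanari, A. (2026). Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Chen, W., Zhang, M., Paige, B., Hernández-Lobato, J. M. and Barber, D. (2024). Diffusive Gibbs sampling. arXiv:2402.03008.
- Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Csiszár, I. and Körner, J. (1978). Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 24.
- Cuff, P. (2016). Soft covering with high probability. *ISIT*.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13.
- Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.
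- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Lehmann, E. L. (1988). Comparing location experiments. *Ann. Statist.* 16.
- Li, C. T. and El Gamal, A. (2018). Maximal correlation secrecy. *IEEE Trans. Inf. Theory* 64.
- Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.
- Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.
- Mohanty, P. and Zhang, R. (2026). Slithering through gaps: capturing discrete isolated modes via logistic bridging. *AISTATS*. arXiv:2604.10821.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
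- Roozbehani, H. and Polyanskiy, Y. (2019). Low density majority codes and the problem of graceful degradation. arXiv preprint.
- Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum.
- Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
- Wyner, A. D. (1975). The wire-tap channel. *Bell Syst. Tech. J.* 54.

# Appendix

## A Proof of Theorems

### A.1 Proof of Lemma 4.1

(a) The output density is $Q(1+rm)$, and the posterior variance of the bit is $(1-r^2)(1-m^2)/(1+rm)^2$. The gap is therefore $\mathbb E_Q\frac{1-m^2}{1+rm}$. The claim follows from $\mathbb E_Qm=0$ and
$$\frac{1-m^2}{1+rm}=1-rm-(1-r^2)\frac{m^2}{1+rm}.$$

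(b) HiSS proposes $x'$ with probability proportional to $K(y\mid x')$, that is, with probability $\prod_i(1+x_i'm(y_i))/2$. The kernel factors therefore cancel in its Metropolis ratio. Averaging over $y_i$ gives the transition probability $\frac12\mathbb E_Q(1+x_im)(1+x_i'm)=\frac12(1+\rho_Kx_ix_i')$.

(c) For Gaussian noise $m(y)=\tanh(y/\sigma^2)$, and both formulas follow directly. For logistic noise, put $\lambda=1/\eta$ and
$$h(y)=\operatorname{artanh}m(y)=\log\cosh\frac{y+1}{2\eta}-\log\cosh\frac{y-1}{2\eta}.$$
Let $s(y)=\sqrt{k_\eta(y-1)k_\eta(y+1)}$. Then $K(y\mid x)=s(y)e^{xh(y)}$ and $h'(y)=2s(y)\sinh\lambda$. So, given $x$, the variable $h$ has density $e^{xh}/(2\sinh\lambda)$ on $(-\lambda,\lambda)$. It follows that
$$1-\rho_K=\int_{-\lambda}^{\lambda}\frac{\operatorname{sech}h}{2\sinh\lambda}\,dh=\frac{\arctan\sinh\lambda}{\sinh\lambda},\qquad
1+\chi_K=\int_{-\lambda}^{\lambda}\frac{e^{3h}}{2\sinh\lambda}\,dh=1+\tfrac43\sinh^2\lambda.\qquad\blacksquare$$

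### A.2 Proof of Theorem 5.6

We prove a version without symmetry, which is needed in A.3. Let $\mathbb E_\pm$ denote expectation under $K(\cdot\mid\pm1)$. Let $C^-$ and $C^+$ be the smallest and largest of the four numbers
$$\mathbb E_+\log(1+m),\quad\mathbb E_-\log(1-m),\quad\mathbb E_+\iota(m),\quad\mathbb E_-\iota(m).$$
For a symmetric kernel all four equal $C_K$, so the next lemma implies the theorem.

**Lemma A.1.** *For any kernel on $\{\pm1\}$, conclusion (a) of Theorem 5.6 holds when $R>C^+$, and conclusion (b) holds when $R<C^-$.*

*Proof.* Let $u^1,\dots,u^N$ be the modes. Write $Q$ also for its $d$-fold product, and take inner products and norms in $L^2(Q)$. Put
$$\ell_u(y)=\prod_i(1+u_im(y_i)),\qquad\bar\ell=\frac1N\sum_j\ell_{u^j}.$$
The output law under the target is $\bar\ell Q$. We write $\operatorname{Av}_u$ for the uniform average over $\{\pm1\}^d$, so that $\operatorname{Av}_u\ell_u=1$.

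**Part (a), Step 1: Truncation.** Write $R=C^++3\delta$ and set
$$M=e^{d(C^++2\delta)},\qquad\varepsilon=\frac1{\delta^2d},\qquad t_u=\ell_u\mathbf 1\{\ell_u\le M\},\qquad T=\Big\{y:\sum_i\iota(m(y_i))\le d(C^++\delta)\Big\}.$$
We have $s\log^2s\le1$ on $[0,2]$ and $0\le\iota\le1$. Hence $\log\ell_u$ and $\sum_i\iota(m(y_i))$ have variance at most $d$ under $\ell_uQ$. Their means are at most $dC^+$. By Chebyshev's inequality, for every $u$,
$$\int(\ell_u-t_u)\,dQ\le\varepsilon,\qquad\int_{T^c}\ell_u\,dQ\le\varepsilon. \tag{2}$$
For fixed $y$, under the product law $2^{-d}\ell_u(y)$ on $u$, the variable $\log\ell_u(y)$ has mean $\sum_i\iota(m(y_i))$ and variance at most $d$. Thus $\operatorname{Av}_ut_u(y)\ge1-\varepsilon$ for $y\in T$.

**Step 2: Two likely events.** Let $G=\{\bar\ell\ge1-2\varepsilon\}$. For $y\in T$, the variables $t_{u^j}(y)$ are independent and nonnegative, with mean at least $1-\varepsilon$ and second moment at most $M$. The lower-tail Chernoff bound gives $\Pr(y\notin G)\le e^{-N\varepsilon^2/2M}$. This is doubly exponentially small, since $N/M\ge e^{\delta d}$. Apply Markov's inequality to $Q(T\setminus G)$, and use $\ell_u\le2^d$ and (2). With probability tending to one,
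$$\int_{G^c}\ell_u\,dQ\le2\varepsilon\ \text{ for every }u,\qquad\text{and hence}\qquad Q(G^c)\le2\varepsilon. \tag{3}$$

The operators $t_{u^j}\otimes t_{u^j}$ are independent and positive semidefinite on the span of all the $t_u$, which has dimension at most $2^d$. Each has norm at most $M$. Their mean has norm at most one, because $\langle t_u,g\rangle^2\le\int\ell_ug^2\,dQ$. By the matrix Bernstein inequality (Tropp, 2012), their average is within $\varepsilon$ of their mean in operator norm, except with probability $2^{d+1}e^{-3N\varepsilon^2/8M}$. So, with probability tending to one,
$$\frac1N\sum_j\langle t_{u^j},g\rangle^2\le\operatorname{Av}_u\langle t_u,g\rangle^2+\varepsilon\|g\|^2\qquad\text{for all }g\in L^2(Q). \tag{4}$$

**Step 3: The spectral bound.** Assume (3) and (4). Let $g$ have mean zero and variance one under $\bar\ell Q$, and put $g'=g\mathbf 1_G$. Then $\|g'\|^2\le1/(1-2\varepsilon)$. The measure $(\bar\ell-(1-2\varepsilon)\mathbf 1_G)Q$ is nonnegative, is at most $\bar\ell Q$, and has mass at most $4\varepsilon$. Integrating $g$ against it and using Cauchy–Schwarz gives $|\langle1,g'\rangle|\le2\sqrt\varepsilon/(1-2\varepsilon)$.

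The functions $m_I=\prod_{i\in I}m(y_i)$ are orthogonal, with squared norms $\rho_K^{|I|}$. Therefore
$$\operatorname{Av}_u\langle\ell_u,g'\rangle^2=\sum_I\langle m_I,g'\rangle^2\le\langle1,g'\rangle^2+\rho_K\|g'\|^2\le\rho_K+O(\varepsilon).$$
By Cauchy–Schwarz, (2) and (3),
$$\operatorname{Av}_u\langle\ell_u-t_u,g'\rangle^2\le\varepsilon\|g'\|^2,\qquad
\frac1N\sum_j\Big(\int g\,\ell_{u^j}\,dQ-\langle t_{u^j},g'\rangle\Big)^2\le3\varepsilon.$$
These three bounds, (4) and the triangle inequality give
$$\operatorname{Var}\mathbb E[g\mid x]=\frac1N\sum_j\Big(\int g\,\ell_{u^j}\,dQ\Big)^2\le\rho_K+O(\sqrt\varepsilon),$$
uniformly in $g$. By (1), the gap is at least $1-\rho_K-o(1)$. For the reverse inequality we may assume $\rho_K>0$. The mean of $x_1$ under the target tends to zero in probability, so the squared correlation of $x_1$ and $m(y_1)$ tends to $\rho_K$. This proves (a).

**Part (b).** Write $R=C^--2\delta$, and now set $M=e^{d(C^--\delta)}$. Decode $y$ as the first mode with $\ell_{u^j}(y)>M$, and arbitrarily if there is none. As $s\downarrow0$,
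$$\mathbb E_\pm(1\pm m)^{-s}=1-s\,\mathbb E_\pm\log(1\pm m)+o(s).$$
For a small fixed $s$, this is at most $e^{-s(C^--\delta/2)}$. By Markov's inequality, the true mode fails the test with probability at most $e^{-s\delta d/2}$. Each other mode is uniform and independent of $y$, so it passes with probability at most $1/M$.

The expected decoding error is thus exponentially small. By Markov's inequality again, the decoding error is exponentially small with probability tending to one over the modes. For $f(x)=x_1$, the form $\mathcal E_K(f)$ is at most four times this error, while $\operatorname{Var}f\to1$ in probability. $\blacksquare$

### A.3 Proof of Theorem 5.2

The two cases exclude each other. We show that the one-dimensional inequality implies the first and that its failure implies the second. On two letters, Lemma 4.1(a) identifies that inequality with $S_A\le S_B$.

**Step 1: Exact denoising.** Assume the one-dimensional inequality. Replace $B$ by $A$ one coordinate at a time. When treating coordinate $i$, condition on all the other noisy coordinates. Let $\nu$ be the resulting law of $x$, and put $\bar f(x_i)=\mathbb E_\nu[f\mid x_i]$. Since $y_i$ depends on $x$ only through $x_i$,
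$$\mathbb E_\nu\operatorname{Var}(f\mid y_i)=\mathbb E_\nu\operatorname{Var}(f\mid x_i)+\mathbb E_\nu\operatorname{Var}(\bar f(x_i)\mid y_i).$$
The first term does not depend on the kernel in coordinate $i$. The second is a one-dimensional Dirichlet form. No replacement decreases the sum, so $A\succeq B$.

**Step 2: Inexact denoising on two letters.** Let $T_y$ be the inner transition matrix. A geometric number of its steps gives $(I+L(I-T_y))^{-1}$. Hence
$$\mathcal E_K^{q,L}(f)=\int\min_g\Big\{\|f-g\|_{\mu_y}^2+L\langle g,(I-T_y)g\rangle_{\mu_y}\Big\}\,dy,$$
since the minimum is attained at $g=(I+L(I-T_y))^{-1}f$. For an unordered pair $\{x,x'\}$, put $a=\mu_y(x)q(x,x')$ and $b=\mu_y(x')q(x',x)$. The pair contributes
$$\frac{ab}{a+b}\,(g(x)-g(x'))^2=\min_{v\in\mathbb R}\big\{a(g(x)-v)^2+b(g(x')-v)^2\big\} \tag{5}$$
to $\langle g,(I-T_y)g\rangle_{\mu_y}$, with the convention $0/0=0$. Collect $g$ and one variable $v$ for each pair into a finite vector $z$. Then
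$$\mathcal E_K^{q,L}(f)=\int\min_z\sum_x\pi(x)K(y\mid x)J_x(z)\,dy,$$
where each $J_x$ is a nonnegative quadratic polynomial that depends on neither $y$ nor the kernel. The formula remains valid when different coordinates use different kernels.

Fix every noisy coordinate except $y_i$, and write $K_\pm=K(y_i\mid\pm1)$. The integrand becomes $\min_z\{K_+J_+(z)+K_-J_-(z)\}$, for nonnegative quadratic polynomials $J_\pm$ that do not involve $y_i$ or its kernel. Two positive semidefinite forms can be diagonalized in a common basis. In that basis,
$$J_\pm(z)=e_\pm+\sum_k\alpha_k^\pm(z_k-b_k^\pm)^2,\qquad\alpha_k^\pm\ge0.$$
Nonnegativity rules out a linear term in $z_k$ when $\alpha_k^\pm=0$. By (5), the integral of the minimum over $y_i$ is
$$e_++e_-+\sum_k(b_k^+-b_k^-)^2\int\frac{\alpha_k^+K_+\cdot\alpha_k^-K_-}{\alpha_k^+K_++\alpha_k^-K_-}\,dy_i.$$
The last integral vanishes if $\alpha_k^+\alpha_k^-=0$. Otherwise it equals $(\alpha_k^++\alpha_k^-)\,\mathcal E_K(\mathbf 1_{\{1\}})$ for the one-bit target with weights proportional to $\alpha_k^\pm$. So it does not decrease when $B$ is replaced by $A$. Treating the coordinates in turn gives $\mathcal E_A^{q,L}\ge\mathcal E_B^{q,L}$.

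**Step 3: Exponential separation.** Suppose that $\mathcal E_A(f)<\mathcal E_B(f)$ for a one-dimensional target $\nu$ and a centered function $f$. Then $v_A>v_B$, where $v_K=\mathbb E[\mathbb E[f\mid y]^2]$. For $0<\epsilon\le1/(2\|f\|_\infty)$, put $\nu_\pm=(1\pm\epsilon f)\nu$. Define kernels on two letters by
$$\tilde K(y\mid\pm1)=\sum_x\nu_\pm(x)K(y\mid x),\qquad K\in\{A,B\}.$$
The posterior mean for $\tilde K$ is $m=\epsilon\,\mathbb E[f\mid y]$. Hence $\rho_{\tilde K}\le1/4$, and Taylor expansion gives $C^\pm_{\tilde K}=\epsilon^2v_K/2+O(\epsilon^3)$.

Fix a small $\epsilon$ and a number $R$ with $C^+_{\tilde B}<R<C^-_{\tilde A}$. By Lemma A.1, for all large $d$ there is a law $\omega_d$ on $\{\pm1\}^d$ with
$$\operatorname{gap}_{\tilde B}(\omega_d)\ge\tfrac12,\qquad\operatorname{gap}_{\tilde A}(\omega_d)\le e^{-cd}.$$
Draw $u\sim\omega_d$, and then draw $x_i\sim\nu_{u_i}$ independently. Let $\pi_d$ be the law of $x$.

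Since $u\to x\to y$ is a Markov chain, $\mathbb E\operatorname{Var}(g\mid x)\le\mathbb E\operatorname{Var}(g\mid u)$ for every $g(y)$. By (1), $\operatorname{gap}_A(\pi_d)\le e^{-cd}$.

For $B$, let $\gamma=\min_\pm\operatorname{gap}_B(\nu_\pm)$, which is positive by Assumption 5.1. Given $u$, the pairs $(x_i,y_i)$ are independent. The maximal correlation of independent pairs is the largest of their individual maximal correlations (Witsenhausen, 1975). Therefore
$$\mathbb E\operatorname{Var}(g\mid x)\ge\gamma\,\mathbb E\operatorname{Var}(g\mid u)\ge\tfrac\gamma2\operatorname{Var}g,$$
and $\operatorname{gap}_B(\pi_d)\ge\gamma/2$. $\blacksquare$

### A.4 Proof of Theorem 5.3

For $t\in[0,1]$, define the continuous functions $H_K(t)=\mathbb E_Q(|m|-t)_+$ and $D=H_B-H_A$.

**Step 1: Error curves.** Log-concavity makes $m(y)$ nondecreasing, and it is odd and continuous. Hence $\{m>t\}=(y,\infty)$ for some $y\in[0,\infty]$. The test with threshold $y$ has error probabilities $\alpha=F_K(y-1)$ and $\beta=F_K(-y-1)$. By symmetry,
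$$H_K(t)=2\,\mathbb E_Q(m-t)_+=\max_{y\in[0,\infty]}\{(1-t)(1-\alpha)-(1+t)\beta\}.$$
As $y$ increases, $u=\alpha-\beta$ increases strictly from $0$ to $1$. Writing $\alpha+\beta=V_K(u)$, we obtain
$$H_K(t)=1-t-\min_{0\le u\le1}\{V_K(u)-tu\},\qquad V_K(1)=1. \tag{6}$$

**Step 2: The error curves cross at most once.** The map $\psi=F_A^{-1}\circ F_B$ is odd, continuously differentiable, and convex on $[0,\infty)$. So $\Psi(y)=\psi(y+1)-\psi(y-1)$ satisfies
$$\Psi'(y)=\psi'(y+1)-\psi'(|y-1|)\ge0\qquad(y\ge0).$$
Fix $u<1$, and let $y$ be the corresponding threshold for $B$. The function
$$v\mapsto F_A^{-1}\Big(\frac{v+u}2\Big)+F_A^{-1}\Big(\frac{v-u}2\Big)$$
is strictly increasing. It equals $-2$ at $v=V_A(u)$ and $-\Psi(y)$ at $v=V_B(u)$. Thus $V_A(u)-V_B(u)$ has the sign of $\Psi(y)-2$. In particular, it cannot pass from positive to negative as $u$ increases.

**Step 3: The same holds for $D$.** Suppose that $t<t'$ and $D(t)>0>D(t')$. Let $u$ attain the minimum in (6) for $B$ at $t$. Let $u'$ attain it for $A$ at $t'$. Then, for all $s\in[0,1]$,
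$$V_B(u)-tu<V_A(s)-ts,\qquad V_A(u')-t'u'<V_B(s)-t's.$$
Taking $s=u$ in the first inequality and $s=u'$ in the second gives $V_A(u)>V_B(u)$ and $V_A(u')<V_B(u')$. Taking $s=u'$ in the first and $s=u$ in the second, and adding, gives $u<u'$. This contradicts Step 2. Hence there is $t_0\in[0,1]$ such that
$$D\le0\ \text{ on }[0,t_0),\qquad D\ge0\ \text{ on }(t_0,1]. \tag{7}$$

**Step 4: Integration.** If $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge0$, then $\mathbb E_Q\varphi(|m|)=\int_0^1\varphi''H_K$. By symmetry, $S_K(r)=\mathbb E_Q\frac{m^2}{1-r^2m^2}$. This is even in $r$, equals $\rho_K$ at $r=0$, and increases to $\chi_K/4$ as $r\uparrow1$. For $0\le r<1$ we get
$$S_B(r)-S_A(r)=\int_0^1w(rt)D(t)\,dt,\qquad w(s)=\sum_{k\ge0}(2k+2)(2k+1)s^{2k}.$$
We now apply the criterion of Theorem 5.2. The conditions in (a) and (b) are necessary, by taking $r=0$ and $r\uparrow1$ respectively.

For (a), $w(rt)$ is nondecreasing in $t$. By (7),
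$$S_B(r)-S_A(r)\ge w(rt_0)\int_0^1D=\tfrac12w(rt_0)(\rho_B-\rho_A)\ge0.$$

For (b), the claim is immediate if $t_0=1$, so assume $t_0<1$. The coefficients of $w$ are positive, so $a\mapsto\log w(e^a)$ is convex. Hence $w(rt)/w(t)$ is nonincreasing in $t$. By (7),
$$S_B(r)-S_A(r)\le\frac{w(rt_0)}{w(t_0)}\int_0^1wD=\frac{w(rt_0)}{w(t_0)}\cdot\frac{\chi_B-\chi_A}4\le0.$$

For (c), $H_K$ determines the law of $|m|$, so $D\not\equiv0$. Since $\int D=0$, we have $0<t_0<1$. The function $\iota''(t)=1/(1-t^2)$ is strictly increasing, and therefore
$$C_B-C_A=\int_0^1(\iota''(t)-\iota''(t_0))D(t)\,dt>0.\qquad\blacksquare$$

### A.5 Proof of Corollaries 5.4 and 5.5

The two tail comparisons we need are classical (van Zwet, 1964), and we recall short proofs. For logistic against Gaussian noise, up to scale, $\psi(t)=\log(\Phi(t)/\Phi(-t))$. Thus $1/\psi'(t)$ is proportional to
$$e^{t^2/2}\Phi(t)\Phi(-t)=\frac1{2\pi}\int_0^1\exp\Big(\frac{t^2}2-\frac{t^2}{1+s}\Big)\frac{ds}{\sqrt{1-s^2}}.$$
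The identity comes from differentiating the bivariate normal distribution function at $(t,t)$ in its correlation $s$. The right side decreases on $t\ge0$, so $\psi$ is convex there. Corollary 5.4 now follows from Lemma 4.1(c) and Theorems 5.2 and 5.3.

For Laplace noise against an even log-concave kernel $B$, up to scale, $\psi(t)=-\log(2(1-F_B(t)))$ on $t\ge0$. This is convex because $1-F_B$ is log-concave. Theorem 5.3 gives the stated dominations among convolution kernels. Their capacities differ because the laws of $|m|$ differ. The Laplace law has an atom, the logistic law has none and is supported away from $1$, and the Gaussian law has support $[0,1]$.

For the two ends of the list, the map $s\mapsto s/(1-r^2s)$ is convex on $[0,1]$, and $s\mapsto\iota(\sqrt s)$ is strictly convex. At fixed $\mathbb E_Qm^2$, their expectations at $s=m^2$ are smallest when $m^2$ is constant, as for bit flips. They are largest when $m^2\in\{0,1\}$, as for masking. $\blacksquare$

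### A.6 Proof of Theorem 5.7

In this subsection, $\pi$ denotes the circle constant.

**Part (a).** Rounding $x+\sigma Z$ to the nearest integer gives $x+N$, where $N$ is independent of $x$. Let $p$ be the law of $N$. We will find a probability density $\tau$ with $p*\tau=k_\eta$. The logistic observation is then a randomized function of the Gaussian one, and domination follows from (1).

*Case 1: $\sigma\le1/10$ and $\eta\ge16\sigma^2$.* The norm $\|\nu\|_*=\sum_n|\nu_n|e^{|n|/\eta}$ is submultiplicative under convolution. For $n\ne0$ we have $p_n\le e^{-|n|/8\sigma^2}$, so
$$\|p-\delta_0\|_*\le4\sum_{n\ge1}e^{-n/16\sigma^2}\le\tfrac12.$$
By the Neumann series, $p$ has a convolution inverse $\delta_0+\nu$ with $\|\nu\|_*\le1$. Since $k_\eta(t-n)\le e^{|n|/\eta}k_\eta(t)$, the function $\tau=k_\eta+\nu*k_\eta$ is nonnegative. It satisfies $p*\tau=k_\eta$, so it has mass one.

*Case 2: $\sigma\ge1$.* Put $\hat p(\omega)=\mathbb Ee^{-i\omega N}$. We first show that
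$$|\hat p(a+ib)|\ge\tfrac12e^{-\pi\sigma^2|a|/2}\qquad\text{for }a\in\mathbb R,\ |b|\le\frac1{10\sigma^2}. \tag{8}$$
By periodicity and evenness, it suffices to treat $0\le a\le\pi$. With $\omega=a+ib$, Poisson summation gives
$$\hat p(\omega)=e^{-\sigma^2\omega^2/2}\,\frac{\sin(\omega/2)}{\omega/2}\Big(1+\sum_{j\ne0}\zeta_j\Big),\qquad
\zeta_j=\frac{(-1)^j\omega}{\omega+2\pi j}\,e^{-2\pi\sigma^2j(\omega+\pi j)}.$$
For $j\notin\{0,-1\}$, we have $|\zeta_j|\le e^{-2\pi^2|j|}$. The remaining term is $\zeta_{-1}=\frac{\omega}{2\pi-\omega}e^{2\pi\sigma^2(\omega-\pi)}$. If $a\le\pi/2$, its modulus is at most $e^{-\pi^2}$. If $a\ge\pi/2$, its argument is at most $3|b|/\pi+2\pi\sigma^2|b|<\pi/2$ in absolute value, so its real part is positive. In both cases $|1+\sum_j\zeta_j|\ge0.99$. Moreover,
$$|\sin(\omega/2)|^2=\sin^2(a/2)+\sinh^2(b/2)\ge(2/\pi)^2|\omega/2|^2,$$
and $|e^{-\sigma^2\omega^2/2}|\ge e^{-\pi\sigma^2a/2}$. This proves (8).

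Let $\kappa=\eta/\sigma^2\ge16$ and $E(w)=1/\hat p(w/\eta)-1$. By (8), $E$ is analytic on a neighborhood of the strip $|\operatorname{Im}w|\le3/2$, and $|E(w)|\le3e^{|\operatorname{Re}w|}$ on that strip. Also $|N|/\eta\le(|Z|+1)/\kappa$. So for each $w$, $E(w)\to0$ as $\kappa\to\infty$, uniformly in $\sigma\ge1$.

The Fourier transform of $k_\eta$ is $\hat k_\eta(\omega)=\pi\eta\omega/\sinh(\pi\eta\omega)$. Let $\tau$ be the inverse transform of $\hat k_\eta/\hat p$. It is real and even, and
$$\tau(t)-k_\eta(t)=\frac1{2\pi\eta}\int_{\mathbb R}e^{iwt/\eta}\,\frac{\pi w}{\sinh\pi w}\,E(w)\,dw.$$
For $t\ge0$, move the contour to $\operatorname{Im}w=3/2$. The only pole crossed is $w=i$, and we obtain
$$|\tau(t)-k_\eta(t)|\le\frac{e^{-t/\eta}}\eta\bigg[|E(i)|+\frac1{2\pi}\int_{\operatorname{Im}w=3/2}\Big|\frac{\pi w}{\sinh\pi w}E(w)\Big|\,|dw|\bigg].$$
By dominated convergence, the bracket is at most $1/4$ once $\kappa$ is at least an absolute constant $\kappa_0\ge16$. Since $k_\eta(t)\ge e^{-|t|/\eta}/(4\eta)$, we get $0\le\tau\le2k_\eta$. By construction $p*\tau=k_\eta$, so $\tau$ is a probability density.

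*Case 3: $1/10<\sigma<1$.* Add independent Gaussian noise to raise the variance to one, and apply Case 2. The constant $c_1=100\kappa_0$ covers all three cases.

**Part (c).** Take the uniform target on $\{0,n\}$, and let $f=\pm1$ on its two points. Let $e_K$ be the probability that the noise exceeds $n/2$. Then $\mathcal E_K(f)=\mathbb E_Q(1-m^2)$ and $\mathbb E_Q(1-|m|)=2e_K$, so
$$2e_K\le\mathcal E_K(f)\le4e_K. \tag{9}$$
Here $e_K=\Phi(-n/2\sigma)$ for Gaussian noise and $e_K=1/(1+e^{n/2\eta})$ for logistic noise. The ratio of the first to the second tends to zero as $n\to\infty$, which proves (c).

**Part (b).** Suppose that $\mathsf{Log}_\eta\succeq\mathsf{Gau}_\sigma$. If $\sigma\le1$, then (9) with $n=1$ gives
$$e^{-1/2\eta}\ge\tfrac12\Phi(-1/2\sigma)\ge e^{-c_2/\sigma^2}$$
for an absolute constant $c_2$. Hence $\eta\ge\sigma^2/(2c_2)$.

If $\sigma\ge1$, take the uniform target on $\{1,\dots,n\}$ and $f(x)=(-1)^x$. Then $\mathcal E_K(f)=1-\mathbb E[\mathbb E[f\mid y]^2]$. For logistic noise, Cauchy–Schwarz gives
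$$\mathbb E[\mathbb E[f\mid y]^2]\ge(\mathbb E[f(x)\cos\pi y])^2=\Big(\frac{\pi^2\eta}{\sinh\pi^2\eta}\Big)^2\ge e^{-2\pi^2\eta}.$$
For Gaussian noise with density $\phi_\sigma$, Poisson summation gives
$$\Big|\sum_{x\in\mathbb Z}(-1)^x\phi_\sigma(y-x)\Big|\le\sum_{j\text{ odd}}e^{-\pi^2j^2\sigma^2/2}\le3e^{-\pi^2\sigma^2/2}.$$
The two ends of the interval contribute $O_\sigma(1)$ to the integral below. Therefore
$$\mathbb E[\mathbb E[f\mid y]^2]\le\frac1n\int\Big|\sum_{x=1}^n(-1)^x\phi_\sigma(y-x)\Big|\,dy\le3e^{-\pi^2\sigma^2/2}+O_\sigma(1/n).$$
Letting $n\to\infty$, domination forces $e^{-2\pi^2\eta}\le3e^{-\pi^2\sigma^2/2}$, and so $\eta\ge\sigma^2/8$. This proves (b) with $c_0=\min\{1/8,\,1/(2c_2)\}$. $\blacksquare$
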